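# Almost sure consensus beyond the mean square threshold for multi-agent systems with multiplicative noises and at most two positive noise delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order agents on a digraph with a spanning tree. The measurements have a common time-delay and carry independent multiplicative noises, whose linearly bounded intensities have link-dependent delays. We first give a spectral condition on the control gain that is sufficient for mean square consensus, and necessary when the intensities attain their bounds. The main result goes past this threshold. If the noise delays take at most two values and exceed a prescribed positive number, then exponential almost sure consensus persists beyond the threshold, by a margin that does not depend on the noise delays. The number two is optimal: we construct a network, with nonlinear intensities and large state dimension, for which three noise delays leave no such margin.

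## 1 Introduction

In a consensus protocol, each agent moves toward its neighbors using measured relative states. When these measurements are late, and their errors grow with the measured signal, a large control gain destroys agreement. The basic design question is how large the gain may be.

For delays without noises, Olfati-Saber and Murray (2004) found the exact bound on undirected graphs. Multiplicative noises without delays were treated by Ni and Li (2013) and Li, Wu and Zhang (2014). The latter paper found the exact mean square bound for homogeneous linear noises on undirected graphs, and gave weaker conditions for almost sure consensus.

Zong, Li and Zhang (2019) combined the two effects, with a delay $\tau_1$ in the measurement term and a delay $\tau_2$ in the noise term. Their theorem on multiplicative noises (Theorem 4.2 of the arXiv version) concerns connected undirected graphs with $N$ agents, largest Laplacian eigenvalue $\lambda_N$ and noise bound $\bar\sigma$. It gives mean square and almost sure consensus, for every $\tau_2$, when the gain $k>0$ satisfies
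$$k\lambda_N\tau_1+\tfrac{N-1}{N}k\bar\sigma^2<1. \tag{1}$$
Their almost sure result is deduced from the mean square one. They left open weaker almost sure conditions, directed graphs and unequal delays.

Later, Zong, Li, Yin, Wang and Zhang (2018) considered general linear agents. Zong, Li, Yin and Zhang (2021) showed that moment exponential stability survives sufficiently small delays. Exact mean square tests are known in several settings: mean square small-gain theorems (Elia, 2005; Pushpak, Diwadkar and Vaidya, 2016), discrete-time consensus on circulant graphs (Wang and Elia, 2013), and renewal equations for stochastic delay equations (Appleby, Mao and Riedle, 2009; Appleby and Tai, 2026). None of these results gives almost sure consensus when second moments diverge and the noise delay is arbitrarily large. That regime is the subject of this paper.

Our approach is guided by an analogy. Systems with long delays resemble spatially extended systems (Dahmen and Hinrichsen, 2007; Yanchuk and Giacomelli, 2014), and $d$ noise delays act here like $d$ space dimensions of a directed polymer. For polymers, the almost sure growth rate is strictly below the mean growth rate when $d=1$ (Comets and Vargas, 2006) or $d=2$ (Lacoin, 2010). The two rates can agree when $d\ge3$ (Imbrie and Spencer, 1988; Bolthausen, 1989). We borrow from this literature the use of fractional moments, and the use of a normalized quadratic functional (Carmona and Hu, 2006). No polymer theorem is applied: our solutions are signed and vector-valued, and the intensities are known only through a growth bound.

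The results are stated through a spectral radius $\rho(k)$, defined for gains below the noise-free bound $k_d$.

1) **Arbitrary noise delays.** On any digraph with a spanning tree, $k<k_d$ and $\rho(k)<1$ give mean square and almost sure consensus. The condition is necessary for mean square consensus when the intensities attain their bounds (Theorem 3.1). On undirected graphs, (1) can be relaxed to
$$k\lambda_N\tau_1+2\arctan\big(\tfrac{N-1}{N}k\bar\sigma^2\big)<\tfrac\pi2. \tag{2}$$
This part adapts the known small-gain and renewal method, and it locates the barrier to be crossed.

2) **At most two noise delays (main result).** Fix $\theta_*>0$ and a compact set of gains in $(0,k_d)$. There is $\varepsilon>0$ such that $\rho(k)\le1+\varepsilon$ gives exponential almost sure consensus whenever the noise delays take at most two values in $[\theta_*,\infty)$ (Theorem 4.4). The margin $\varepsilon$ does not depend on these values. Zero delay has to be excluded.

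3) **Three noise delays.** On a star network with nonlinear intensities and large state dimension, every gain with $\rho(k)>1$ fails to give almost sure consensus for some triple of noise delays (Theorem 5.1).

Section 2 describes the model. Sections 3–5 prove the three results, Section 6 gives a numerical comparison, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $*$ denotes convolution. The filtration $\{\mathcal F_t\}$ satisfies the usual conditions. The quadratic variation of a continuous local martingale $\mathcal M$ is $\langle\mathcal M\rangle$.

## 2 Problem formulation

Let $\mathcal G$ be a digraph on $N\ge2$ agents that contains a spanning tree. We write $e=(j,i)\in\mathcal E$ if agent $i$ measures agent $j$, and put $\Delta_e=x_j-x_i\in\mathbb R^n$. The Laplacian $\mathcal L$ has a simple zero eigenvalue, and its other eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts. Let $\pi$ be the probability vector with $\pi^T\mathcal L=0$.

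With gain $k>0$, the agents obey the Itô equations
$$dx_i(t)=k\sum_{e=(j,i)\in\mathcal E}\big[\Delta_e(t-\tau_1)\,dt+u_e(t)\,dw_e(t)\big],\qquad u_e(t)=f_e(\Delta_e(t-\theta_e)). \tag{3}$$
Here $\tau_1,\theta_e\ge0$, and the initial data are deterministic and continuous. We call the $\theta_e$ the *noise delays*. The model of Zong et al. (2019) is the case $\theta_e\equiv\tau_2$.

**Assumption 2.1.** The $w_e$ are independent scalar Brownian motions.

**Assumption 2.2.** Each $f_e:\mathbb R^n\to\mathbb R^n$ is Borel and satisfies $\|f_e(v)\|\le\sigma_e\|v\|$. It is locally Lipschitz if $\theta_e=0$. The set $\mathcal E_+=\{e:\sigma_e>0\}$ is nonempty.

The method of steps gives a unique solution with locally bounded second moments.

**Definition 2.1.** The agents reach mean square (almost sure) *weak consensus* if $x_i(t)-x_j(t)\to0$ in mean square (almost surely), for all $i,j$ and all initial data. They reach *strong consensus* if all $x_i(t)$ converge in the same sense to one random vector $x^*$.

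We shall prove the following stronger property, with $p=1$ or $p=2$ and a rate $\eta>0$.

**(E$_p$)** For all initial data there is $x^*$ such that
$$\mathbb Ex^*=\sum_i\pi_ix_i(0),\qquad \mathbb E\sup_{t\ge0}e^{p\eta t}\|x_i(t)-x^*\|^p<\infty\quad(i=1,\dots,N).$$

Property (E$_1$) implies almost sure strong consensus with exponential rate $\eta$. Property (E$_2$) also implies mean square strong consensus. On balanced graphs $\pi_i=1/N$, so these include the asymptotically unbiased average-consensus of Zong et al. (2019).

Let $R$ solve $\dot R(t)=-k\mathcal LR(t-\tau_1)$, with $R(0)=I_N$ and $R(t)=0$ for $t<0$. For links $e=(j,i)$ and $l=(j',i')$, put
$$G_{el}(t)=k\big(R_{ji'}(t)-R_{ii'}(t)\big).$$
Let $\Delta^0_e$ denote the noise-free solution with the same initial data. Variation of constants gives
$$\Delta_e(t)=\Delta_e^0(t)+\sum_{l\in\mathcal E_+}\int_0^tG_{el}(t-s)u_l(s)\,dw_l(s). \tag{4}$$
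Define
$$k_d=\min_{j\ge2}\frac{\pi/2-|\arg\lambda_j|}{\tau_1|\lambda_j|},$$
with $k_d=\infty$ if $\tau_1=0$.

**Lemma 2.1.**

1. The noise-free system reaches weak consensus if and only if $k<k_d$.
2. For each compact $\mathcal K\subset(0,k_d)$ there are $C,\alpha>0$ such that, for $k\in\mathcal K$, we have $\Delta_e^0(t)=O(e^{-4\alpha t})$ and
$$|G_{el}(t)|+|\dot G_{el}(t)|\le Ce^{-4\alpha t}\quad\text{for a.e. }t>0. \tag{5}$$
3. $G_{el}(t)$ is continuous in $k$, and $G_{ee}(0)=-k$. Whether $G_{el}\equiv0$ does not depend on $k$.

**Proof.** Modulo the consensus subspace, the characteristic function is $\prod_{j\ge2}(s+k\lambda_je^{-s\tau_1})$. It is classical that all zeros of the $j$th factor have negative real parts exactly when $k\tau_1|\lambda_j|<\pi/2-|\arg\lambda_j|$. Negative real parts are equivalent to asymptotic stability and to exponential stability (Hale and Verduyn Lunel, 1993). The bounds are locally uniform in $k$, since the solution operator at a fixed time is norm continuous in $k$.

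For assertion 3, use $R(t)=\sum_{m\ge0}(-k\mathcal L)^m(t-m\tau_1)_+^m/m!$ for $t\ge0$. It shows that $G_{el}\equiv0$ exactly when $(\mathcal L^m)_{ji'}=(\mathcal L^m)_{ii'}$ for all $m\ge0$. $\Box$

**Lemma 2.2.** Let $k<k_d$, $0<\eta\le\alpha$ and $p\in\{1,2\}$. If
$$\mathbb E\Big(\sum_e\int_0^\infty e^{2\eta t}\|u_e(t)\|^2dt\Big)^{p/2}<\infty$$
for all initial data, then (E$_p$) holds with rate $\eta$.

**Proof.** Put $Z_l(t)=\int_0^te^{\eta s}u_l\,dw_l$ and $Z^*=\max_l\sup_t\|Z_l(t)\|$. The Burkholder–Davis–Gundy inequality gives $Z^*\in L^p$. Integration by parts in (4), together with (5), gives $\|\Delta_e(t)\|\le C(1+Z^*)e^{-\eta t}$.

The average $\bar x=\sum_i\pi_ix_i$ satisfies $d\bar x=k\sum_{e=(j,i)}\pi_ie^{-\eta t}dZ_e$. Another integration by parts gives $\|\bar x(t')-\bar x(t)\|\le CZ^*e^{-\eta t}$ for $t'\ge t$. Thus $\bar x$ is a uniformly integrable martingale, and we let $x^*$ be its limit. Finally, each $x_i-\bar x$ is a fixed linear combination of the $\Delta_e$. $\Box$

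For $e,l\in\mathcal E_+$ put
$$z_e(t)=\sigma_e\Delta_e(t-\theta_e),\qquad z^0_e(t)=\sigma_e\Delta^0_e(t-\theta_e),\qquad \Gamma_{el}(t)=\sigma_eG_{el}(t-\theta_e).$$
Then, for $t\ge0$,
$$z_e(t)=z_e^0(t)+\sum_l\int_0^t\Gamma_{el}(t-s)u_l(s)\,dw_l(s),\qquad\|u_l(t)\|\le\|z_l(t)\|. \tag{6}$$
For $k<k_d$, let $\rho(k)$ be the spectral radius of the nonnegative matrix
$$M(k)=\Big[\sigma_e^2\int_0^\infty G_{el}(t)^2dt\Big]_{e,l\in\mathcal E_+}.$$
It is continuous in $k$ and does not involve the noise delays.

## 3 Networks with arbitrary noise delays

**Theorem 3.1.** For system (3), suppose that Assumptions 2.1 and 2.2 hold. If $k<k_d$ and $\rho(k)<1$, then (E$_2$) holds for some $\eta>0$. Conversely, suppose that $\|f_e(v)\|=\sigma_e\|v\|$ for all $e$ and $v$. Then mean square weak consensus, for any one choice of noise delays, implies $k<k_d$ and $\rho(k)<1$.

**Proof.** Put $m_e=\mathbb E\|z_e\|^2$, $m_e^0=\|z_e^0\|^2$ and $H=[\Gamma_{el}^2]$. By the Itô isometry, $m\le m^0+H*m$ entrywise. Equality holds under the hypothesis of the converse.

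Let $\rho(k)<1$. For small $\eta\in(0,\alpha]$, the matrix $M_\eta=\int_0^\infty e^{2\eta t}H(t)dt$ has spectral radius less than one. Hence, for every $T$,
$$\int_0^Te^{2\eta t}m\,dt\le(I-M_\eta)^{-1}\int_0^\infty e^{2\eta t}m^0dt<\infty ,$$
and Lemma 2.2 gives (E$_2$).

For the converse, $\mathbb Ex$ solves the noise-free system, so $k<k_d$. Suppose that $\rho=\rho(k)\ge1$, and take $v\ge0$, $v\neq0$, with $v^TM=\rho v^T$. Put $\bar H(t)=\int_t^\infty H(s)ds$, which is integrable. Integrating $m=m^0+H*m$ gives
$$\int_0^Tv^T\bar H(T-s)m(s)\,ds=\int_0^Tv^Tm^0ds+(\rho-1)\int_0^Tv^Tm\,ds .$$
Weak consensus gives $m(t)\to0$, so the left side tends to zero. For constant, pairwise distinct initial states, the right side is positive and nondecreasing in $T$. This is a contradiction. $\Box$

On undirected graphs the criterion has explicit bounds. Let $\phi_2,\dots,\phi_N$ be orthonormal eigenvectors for $\lambda_2\le\dots\le\lambda_N$, and put
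$$g(s)=\frac{1+\sin s}{\cos s},\qquad\Phi_i(k)=k\sum_{m=2}^N\phi_m(i)^2g(k\lambda_m\tau_1).$$

**Corollary 3.2.** Let $\mathcal G$ be undirected and connected, and let $0<\underline\sigma\le\sigma_e\le\bar\sigma$. For $k\lambda_N\tau_1<\pi/2$,
$$\underline\sigma^2\min_i\Phi_i(k)\le\rho(k)\le\bar\sigma^2\max_i\Phi_i(k). \tag{7}$$
In particular, (2) implies (E$_2$). If $\mathcal G$ is vertex-transitive and $\sigma_e\equiv\sigma$, then
$$\rho(k)=\frac{k\sigma^2}N\sum_{m=2}^Ng(k\lambda_m\tau_1).$$

**Proof.** Let $r_b$ be the fundamental solution of $\dot r(t)=-br(t-\tau_1)$. For $b>0$ and $b\tau_1<\pi/2$, the stationary variance formula of Küchler and Mensch (1992) states that
$$\int_0^\infty r_b(t)^2dt=\frac{g(b\tau_1)}{2b}. \tag{8}$$
For $l=(j,i)$ we have
$$\sum_eG_{el}^2=2k^2(R\mathcal LR)_{ii}=2k^2\sum_{m\ge2}\lambda_m\phi_m(i)^2r_{k\lambda_m}^2 ,$$
and the integral of this function is $\Phi_i(k)$. The spectral radius of a nonnegative matrix lies between its smallest and largest column sums, which gives (7).

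Next, $\sum_{m\ge2}\phi_m(i)^2=(N-1)/N$, and $g(s)=\cot(\pi/4-s/2)$ is increasing. So (2) makes the upper bound in (7) less than one. Finally, the $\Phi_i$ are the diagonal entries of a function of $\mathcal L$, so they coincide on a vertex-transitive graph. $\Box$

**Remark 3.1.** Since $\pi/2-2\arctan b>1-b$ for $0\le b<1$, condition (2) is weaker than (1), and strictly so if $\tau_1>0$. It is the exact mean square condition on complete graphs with $f_e(v)=\bar\sigma v$. For $f_e(v)=\sigma_ev$, the bound $g\ge1$ recovers the necessary condition $k\underline\sigma^2(N-1)/N<1$ of Zong et al. (2019), without their restriction $2\tau_2\ge\tau_1$.

## 4 Networks with at most two noise delays

Fix a compact set $\mathcal K\subset(0,k_d)$ and a number $\theta_*>0$. In this section $k\in\mathcal K$, and the following assumption is in force.

**Assumption 4.1.** The delays $\theta_e$, $e\in\mathcal E_+$, take at most two values, and $\theta_e\ge\theta_*$.

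The letters $c,C$ denote positive constants that depend only on $\mathcal G,n,\tau_1,(\sigma_e),\mathcal K$ and $\theta_*$. In particular, **they do not depend on the noise delays**. Constants written $C'$ may also depend on the noise delays and on the parameters $\eta$ and $Q$ introduced below.

Partition $\mathcal E_+$ into the irreducible classes of $M(k)$. By Lemma 2.1 they do not depend on $k$. Until the proof of Theorem 4.4, we fix one class $\mathcal C$, let $e,l$ range over $\mathcal C$, and write $\theta=\max_{e\in\mathcal C}\theta_e$.

Define weights on $\mathbb R$ by
$$U_l^{(0)}(t)=e^{-\alpha|t|},\qquad U_l^{(m+1)}=\sum_eU_e^{(m)}*\Gamma_{el}^2,\qquad U_l=\sum_{m\ge0}U_l^{(m)} .$$
They satisfy
$$\sum_eU_e*\Gamma_{el}^2\le U_l,\qquad U_l(t+s)\le e^{\alpha|s|}U_l(t). \tag{9}$$
The second inequality holds for $U^{(0)}$ and is preserved by convolution with nonnegative functions.

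The next lemma, proved in the Appendix, is the only place where the number of delays matters.

**Lemma 4.1.** There are $c_0,C>0$, independent of the noise delays, such that for every $p\ge1$ with $\rho(k)\le1+c_0/p$,
$$\int_{-\infty}^{p(1+\theta)}U_l(t)^{1/2}dt\le Cp^{3/2}.$$

By (9), it follows that $U_l$ is bounded on each half-line $(-\infty,T]$ when $\rho(k)\le1+c_0$. We also need a quantitative Jensen inequality.

**Lemma 4.2.** Let $\xi$ be a centered Gaussian vector in a separable Hilbert space, with covariance operator $\Sigma$. Let $a$ be a fixed vector, and suppose that $\mu=\mathbb E\|a+\xi\|^2>0$. Then
$$\sqrt\mu-\mathbb E\|a+\xi\|\ge\frac{\operatorname{tr}\Sigma^2}{324\,\mu^{3/2}}.$$

**Proof.** Put $X=\|a+\xi\|^2$ and $Y=X-\mu$. Diagonalizing $\Sigma$ gives $\mathbb EY^2=2\operatorname{tr}\Sigma^2+4(a,\Sigma a)$. Gaussian polynomials of degree at most two, and their $L^2$ limits, satisfy $\|Y\|_{L^4}\le3\|Y\|_{L^2}$ (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|Y\|_{L^2}\le9\|Y\|_{L^1}$. Therefore
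$$\tfrac2{81}\operatorname{tr}\Sigma^2\le(\mathbb E|Y|)^2\le\mathbb E(\sqrt X+\sqrt\mu)^2\,\mathbb E(\sqrt X-\sqrt\mu)^2\le4\mu\cdot2\sqrt\mu\,\big(\sqrt\mu-\mathbb E\sqrt X\big).\quad\Box$$

For $h\in(0,1]$ and $\eta\in(0,\alpha]$, put $I_j=[jh,(j+1)h)$ and
$$[\varphi]=\sum_{j\ge0}e^{\eta jh}\,\mathbb E\|\varphi\|_{L^2(I_j)} .$$
In the rest of this section, $i$ and $j$ index these intervals. Call a process *$h$-predictable* if its restriction to each $I_j$ is $\mathcal F_{jh}$-measurable. For such a process $u_l$ and any $e,l\in\mathcal E_+$,
$$\Big[\int_0^{\,\cdot}\Gamma_{el}(\cdot-s)u_l(s)\,dw_l(s)\Big]\le C'[u_l]. \tag{10}$$
Indeed, let $i\ge j$. By (5) and the Itô isometry conditional on $\mathcal F_{jh}$, the contribution of $s\in I_j$ has expected $L^2(I_i)$ norm at most $C'e^{-4\alpha(i-j)h}\mathbb E\|u_l\|_{L^2(I_j)}$. Summing gives (10).

The following estimate is the core of the paper.

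**Lemma 4.3.** There are $h\in(0,\min\{1,\theta_*\}]$, $\varepsilon>0$ and $c_*\in(0,\alpha]$, independent of the noise delays and of the class, with the following property. Suppose that $\rho(k)\le1+\varepsilon$ and $0<\eta\le c_*/(1+\theta)$. Then there is $C'$ such that
$$[z]\le C'[z^0]$$
whenever $z^0$ is deterministic, $u$ is $h$-predictable, and (6) holds with $e,l$ ranging over $\mathcal C$.

**Proof.** We shall take $\varepsilon\le c_0$, so the weights are finite. For a target time $T\ge0$ and a set $A\subset[0,\infty)$, define
$$\|\varphi\|_A^2=\sum_e\int_AU_e(T-t)\|\varphi_e(t)\|^2dt,$$
$$K_l(s,s')=\sum_e\int_0^\infty U_e(T-t)\Gamma_{el}(t-s)\Gamma_{el}(t-s')\,dt\qquad(s,s'\ge0).$$

*Step 1: choice of $h$.* Let $\omega_l(s)$ be the sum of $U_e(T-s-\theta_e)$ over those $e$ with $G_{el}\not\equiv0$. By Lemma 2.1 and compactness of $\mathcal K$, each such $G_{el}$ satisfies
$$\int_0^\infty e^{-\alpha r}G_{el}(r)^2dr\ge c,\qquad\int_{\mathbb R}e^{\alpha|r|}\big(G_{el}(r)-G_{el}(r+\delta)\big)^2dr\le C|\delta|\quad(|\delta|\le1).$$
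Substitute $t=s+\theta_e+r$ and use the second inequality in (9). For $|s-s'|\le1$ this gives
$$K_l(s,s)\ge c\,\omega_l(s),\qquad K_l(s,s)+K_l(s',s')-2K_l(s,s')\le C|s-s'|\,\omega_l(s).$$
We can therefore fix $h\le\min\{1,\theta_*\}$, independent of $T$ and of the noise delays, such that
$$K_l(s,s')\ge\tfrac14\big(K_l(s,s)+K_l(s',s')\big)\ge\tfrac12\sqrt{K_l(s,s)K_l(s',s')}\qquad(|s-s'|\le h). \tag{11}$$
The same substitution and (5) give, for $r_0\ge0$,
$$\sum_e\int_{s+\theta+r_0}^\infty U_e(T-t)\Gamma_{el}(t-s)^2dt\le Ce^{-7\alpha r_0}K_l(s,s). \tag{12}$$

*Step 2: a strict supermartingale inequality.* Put $S=[z]$ and $S_0=[z^0]$. We may assume that $S_0<\infty$.

We may also assume that $S<\infty$. To see this, replace $u$ by $u\mathbf 1_{[0,Jh)}$ and redefine $z$ by (6). The hypotheses still hold, and $z$ is unchanged on $[0,Jh)$. The new $[z]$ is finite, by (10) and induction on $J$. A bound uniform in $J$ proves the lemma.

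Define
$$\xi_e^j(t)=\sum_l\int_{I_j}\Gamma_{el}(t-s)u_l(s)\,dw_l(s),\qquad z^{[i]}=z^0+\sum_{j<i}\xi^j .$$
Given $\mathcal F_{jh}$, the function $\xi^j$ is centered Gaussian. It vanishes on $[0,(j+1)h)$, because $\theta_e\ge h$. Thus $z^{[i]}=\mathbb E[z\mid\mathcal F_{ih}]$, and $z^{[i]}=z$ on $I_i$. Put
$$V_i=V_i(T)=\|z^{[i]}\|^2_{[ih,\infty)},\qquad b_i=\|z\|_{I_i}^2,\qquad d_i=\sum_l\int_{I_i}K_l(s,s)\|u_l(s)\|^2ds .$$
By (9), $K_l(s,s)\le U_l(T-s)$, so $d_i\le b_i\le V_i$. Since $V_{i+1}=\|z^{[i]}+\xi^i\|^2_{[(i+1)h,\infty)}$, we have
$$\mu_i:=\mathbb E[V_{i+1}\mid\mathcal F_{ih}]=V_i-b_i+d_i\le V_i .$$
So $V_i$ is a nonnegative supermartingale.

Let $\Sigma$ be the conditional covariance of $\xi^i$ in the weighted Hilbert space. It equals $\sum_l\int_{I_i}\varphi_{l,s}\otimes\varphi_{l,s}\,ds$, where $\varphi_{l,s}=(\Gamma_{el}(\cdot-s)u_l(s))_e$. In $\operatorname{tr}\Sigma^2$, discard the nonnegative terms that involve two different links. Then (11) gives
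$$\begin{aligned}\operatorname{tr}\Sigma^2&\ge\sum_l\iint_{I_i^2}K_l(s,s')^2\big(u_l(s)^Tu_l(s')\big)^2ds\,ds'\\&\ge\frac14\sum_l\Big\|\int_{I_i}K_l(s,s)u_l(s)u_l(s)^Tds\Big\|_F^2\ge\frac{d_i^2}{4n|\mathcal C|}.\end{aligned}$$
Moreover,
$$\sqrt{V_i}-\sqrt{\mu_i}\ge\frac{b_i-d_i}{2V_i^{1/2}}\ge\frac{(b_i-d_i)^2}{2V_i^{3/2}} .$$
Add the conditional form of Lemma 4.2, and use $(b_i-d_i)^2+d_i^2\ge b_i^2/2$. With the convention $0/0=0$, we obtain
$$V_i^{1/2}-\mathbb E\big[V_{i+1}^{1/2}\mid\mathcal F_{ih}\big]\ge c\,b_i^2V_i^{-3/2}. \tag{13}$$

*Step 3: summation over windows.* Let $W_0\ge1$ be a constant to be fixed below. Let $W=Lh$ be the least multiple of $h$ with $W\ge\theta+W_0$. Let $Q$ be an integer to be fixed in Step 4. No constant $c$ or $C$ will depend on $Q$.

For nonnegative variables $X=X(i,T)$ and $0\le q\le Q$, write
$$\mathsf S_qX=\sum_{i\ge0}e^{\eta ih}\,\mathbb EX(i,ih+qW),\qquad A_q=\mathsf S_qV_i^{1/2}.$$
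Since $U_e$ is bounded on $(-\infty,QW]$, Jensen's inequality gives $\mathbb EV_i(ih+qW)^{1/2}\le C'\sum_{j\ge i}\mathbb E\|z\|_{L^2(I_j)}$. Also $V_i(ih)\ge b_i\ge e^{-\alpha h}\|z\|^2_{L^2(I_i)}$. Hence
$$A_q\le C'S,\qquad A_0\ge e^{-\alpha/2}S. \tag{14}$$

With $j$ ranging over $i\le j<i+L$, define
$$B=\sum_jb_j,\qquad P=\sum_jb_j^{1/2},\qquad D=\sum_jb_j^2V_j^{-3/2},\qquad V^*=\max_jV_j .$$
We prove three inequalities for $1\le q\le Q$.

(a) Sum (13) over the window, and note that $ih+qW=(i+L)h+(q-1)W$. The terms $V_{i+L}^{1/2}$ then give $e^{-\eta W}A_{q-1}$, except that the first $L$ terms of $A_{q-1}$ are missing. Each missing term is at most $C'S_0$, because $\mathbb EV_i^{1/2}\le V_0^{1/2}$. Thus
$$c\,\mathsf S_qD\le A_q-e^{-\eta W}A_{q-1}+C'S_0. \tag{15}$$

(b) Hölder's inequality gives
$$B\le\Big(\sum_jb_j^2\Big)^{1/3}P^{2/3}\le(V^*)^{1/2}D^{1/3}P^{2/3}.$$
The maximal inequality $\mathbb P(V^*\ge y\mid\mathcal F_{ih})\le V_i/y$ gives $\mathbb E(V^*)^{1/2}\le2\,\mathbb EV_i^{1/2}$. Bounding the weights on each interval by means of (9), we also get
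$$\mathsf S_qP\le\kappa_qS,\qquad\kappa_q:=\frac{e^{\alpha h}}h\sum_e\int_{(q-1)W}^{qW}U_e(t)^{1/2}dt .$$
Apply Hölder's inequality to $\mathsf S_qB^{1/2}$ with exponents $2$, $6$ and $3$. The result is
$$\big(\mathsf S_qB^{1/2}\big)^6\le8A_q^3\,(\mathsf S_qD)\,\kappa_q^2S^2. \tag{16}$$

(c) The triangle inequality and Jensen's inequality give
$$\mathbb EV_i^{1/2}\le\mathbb EB^{1/2}+\|z^0\|_{[ih+W,\infty)}+\sum_{j<i}\mathbb E\|\xi^j\|_{[ih+W,\infty)} .$$
The middle term contributes at most $C'S_0$ to $A_q$, by the argument for (14). For the last term, use (12) with $r_0=W_0+(i-j-1)h$:
$$\mathbb E\big[\|\xi^j\|^2_{[ih+W,\infty)}\mid\mathcal F_{jh}\big]\le Ce^{-7\alpha(W_0+(i-j)h)}d_j .$$
By (9), $d_j\le V_j(ih+qW)\le e^{\alpha(i-j)h}V_j(jh+qW)$. So the last term contributes at most
$$Ce^{-3\alpha W_0}A_q\sum_{m\ge1}e^{(\eta-3\alpha)mh}\le Ce^{-3\alpha W_0}A_q,$$
where $C$ does not depend on $W_0$. Fix $W_0$ so that this factor is at most $1/2$. Then
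$$A_q\le2\,\mathsf S_qB^{1/2}+C'S_0. \tag{17}$$

*Step 4: conclusion.* We have $W\le(W_0+1)(1+\theta)$. Let $Q$ be a power of two, and set
$$\varepsilon=\frac{c_0}{(W_0+1)Q},\qquad c_*=\min\Big\{\alpha,\frac1{(W_0+1)Q}\Big\}.$$
Then $\eta QW\le1$. Lemma 4.1 gives $\sum_{q\le p}\kappa_q\le Cp^{3/2}$ for integers $p\le Q$. For even $p\le Q$, convexity yields
$$\sum_{p/2<q\le p}\kappa_q^{-2}\ge(p/2)^3\Big(\sum_{q\le p}\kappa_q\Big)^{-2}\ge c .$$
Summing over dyadic $p$, we get
$$\sum_{q=1}^Q\kappa_q^{-2}\ge c\log Q. \tag{18}$$

Suppose that the conclusion of the lemma fails for some admissible $k$, $\eta$ and noise delays. Keep these fixed, so that the constants $C'$ in (14)–(17) are fixed. There is then a sequence of solutions with $0<S<\infty$ and $S_0/S\to0$. By (14), along a subsequence the limits
$$a_q=\lim e^{\eta qW}A_q/S,\qquad0\le q\le Q,$$
exist, and $a_0\ge e^{-\alpha/2}$.

By (15), $a_q\ge a_{q-1}$, so all $a_q$ are positive. Combining (15)–(17) and using $\eta QW\le1$, we get
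$$a_q^3\le C\kappa_q^2(a_q-a_{q-1}).$$
Consequently
$$\sum_{q=1}^Q\kappa_q^{-2}\le C\sum_{q=1}^Q\frac{a_q-a_{q-1}}{a_q^3}\le C\int_{a_0}^\infty\frac{da}{a^3}\le C. \tag{19}$$
The constants in (18) and (19) depend neither on $Q$ nor on the noise delays. So one sufficiently large $Q$ makes the two inequalities contradictory for all admissible delays. There are finitely many classes, so all choices can be made common to them. $\Box$

**Theorem 4.4.** For system (3), let $\mathcal K\subset(0,k_d)$ be compact and let $\theta_*>0$. There are $\varepsilon,c_*>0$, depending only on $\mathcal G,n,\tau_1,(\sigma_e),\mathcal K$ and $\theta_*$, with the following property. If Assumptions 2.1, 2.2 and 4.1 hold, $k\in\mathcal K$, and
$$\rho(k)\le1+\varepsilon,$$
then (E$_1$) holds with rate $\eta=c_*/(1+\max_{e\in\mathcal E_+}\theta_e)$. In particular, the agents reach almost sure strong consensus exponentially fast, and $\mathbb Ex^*=\sum_{i=1}^N\pi_ix_i(0)$.

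**Proof.** Take $h,\varepsilon,c_*$ from Lemma 4.3. The processes $u_e=f_e(z_e/\sigma_e)$ are $h$-predictable, because $\theta_e\ge h$.

Order the classes so that $G_{el}\equiv0$ whenever the class of $e$ precedes that of $l$. Solving (6) interval by interval shows that $z_e$ and $u_e$ depend only on the Brownian motions of the class of $e$ and of earlier classes.

On a class $\mathcal C$, equation (6) has the form required by Lemma 4.3, with forcing
$$\tilde z_e^0=z_e^0+\sum_{l\text{ in earlier classes}}\int_0^{\,\cdot}\Gamma_{el}(\cdot-s)u_l(s)\,dw_l(s).$$
Condition on the Brownian motions of the earlier classes. The forcing becomes deterministic, and the law of $(w_l)_{l\in\mathcal C}$ is unchanged. Applying Lemma 4.3 and taking expectations gives $[(z_e)_{e\in\mathcal C}]\le C'[\tilde z^0]$.

By Lemma 2.1, (10) and induction over the classes, $[u_e]\le[z_e]<\infty$ for every $e\in\mathcal E_+$. Since
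$$\mathbb E\Big(\int_0^\infty e^{2\eta t}\|u_e\|^2dt\Big)^{1/2}\le e^{\eta h}[u_e],$$
Lemma 2.2 applies with $p=1$. $\Box$

In the setting of Zong et al. (2019), this becomes a statement about an interval of gains.

**Corollary 4.5.** Let $\mathcal G$ be undirected and connected, and let Assumptions 2.1 and 2.2 hold with $\sigma_e\equiv\bar\sigma>0$ and $\theta_e\equiv\tau_2$. Then
$$k_{ms}=\inf\{k\in(0,k_d):\rho(k)>1\}$$
lies in $(0,k_d)$. For every $\theta_*>0$ there is $k_{as}>k_{ms}$ such that (E$_1$) holds for all $0<k<k_{as}$ and all $\tau_2\ge\theta_*$. For $f_e(v)=\bar\sigma v$, this range contains an open interval of gains at which mean square weak consensus fails for every $\tau_2$.

**Proof.** By (7), $\rho(k)\to0$ as $k\downarrow0$. We claim that $\rho(k)\to\infty$ as $k\uparrow k_d$. For $\tau_1=0$ this follows from (7). For $\tau_1>0$, note that
$$\sum_eG_{ee}=-k\operatorname{tr}(\mathcal LR)=-k\sum_{m\ge2}\lambda_mr_{k\lambda_m}.$$
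By (8), the $L^2$ norm of $r_{k\lambda_N}$ diverges, while the terms with $\lambda_m<\lambda_N$ stay bounded. Hence $\rho\ge\max_eM_{ee}\to\infty$. Thus $0<k_{ms}<k_d$.

Choose $0<k_0<k_{ms}<k_1<k_d$ with $\rho<1$ on $(0,k_0]$. Use Theorem 3.1 on $(0,k_0]$, and Theorem 4.4 with $\mathcal K=[k_0,k_1]$. By continuity, $\rho\le1+\varepsilon$ on $[k_0,k_{as}]$ for some $k_{as}\in(k_{ms},k_1)$.

By the definition of $k_{ms}$, the open set $\{\rho>1\}$ meets $(k_{ms},k_{as})$. The converse part of Theorem 3.1 applies there. $\Box$

**Remark 4.1.** Zero noise delay cannot be allowed in Theorem 4.4. Take two agents that measure each other, with $n=2$, no delays, and $f_e(v)=\sigma Ov$, where $O$ is the rotation by $\pi/2$. Then $\rho=k\sigma^2/2$, and Itô's formula gives $d\|\Delta_e\|^2=4k(\rho-1)\|\Delta_e\|^2dt$. Almost sure consensus fails as soon as $\rho\ge1$.

## 5 Networks with three noise delays

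Consider the undirected star with one center and $3n$ leaves, so that $N=3n+1$, and let $\tau_1=0$. Label the leaves by $(\nu,m)$, with $\nu\in\{1,2,3\}$ and $1\le m\le n$.

The center measures leaf $(\nu,m)$ with noise delay $\theta_\nu$ and intensity $f(v)=\|v\|\mathbf e_m$, where $\mathbf e_m$ is the $m$th coordinate vector. The leaves measure the center without noise. The intensities are globally Lipschitz, and $\sigma_e=1$ on the noisy links. For these links $G_{el}(t)=-ke^{-Nkt}$, so
$$\rho(k)=\frac{3nk}{2N}.$$

**Theorem 5.1.** There is an absolute constant $n_0$ such that the following holds for this network when $n\ge n_0$. For every $k$ with $\rho(k)>1$ and every $\theta_*>0$, there are $\theta_1,\theta_2,\theta_3\ge\theta_*$ for which the agents do not reach almost sure weak consensus.

**Proof.** *Step 1: reduction.* Start all leaves from one constant state and the center from a different one. The leaves remain equal. Their difference $y$ from the center satisfies
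$$dy=-Nky\,dt-k\sum_\nu\|y(t-\theta_\nu)\|\,d\mathbf w_\nu,$$
where the $\mathbf w_\nu$ are independent $n$-dimensional Brownian motions.

For a large integer $J$, put $\vartheta=(J^3,\ J^3+J,\ J^3+J^2)$. Since $\rho>1$, there is a unique $\gamma\in(0,1)$ for which the numbers
$$p_\nu=\tfrac13\rho(1-\gamma)e^{-\gamma\vartheta_\nu}$$
sum to one. We have $\gamma\le J^{-3}\log\rho$. It follows that $p_\nu\to1/3$ and $e^{\gamma J^3}\to\rho$ as $J\to\infty$.

Set $a=2Nk/(1-\gamma)$ and $\theta_\nu=\vartheta_\nu/a$. These delays exceed $\theta_*$ for large $J$. Put
$$X(t)=e^{-\gamma t}\|y(t/a)\|^2,\qquad\bar X(t)=\sum_\nu p_\nu X(t-\vartheta_\nu).$$
Itô's formula gives
$$dX=(\bar X-X)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=\tfrac4nX\bar X\,dt, \tag{20}$$
where $\mathcal M$ is a continuous martingale.

*Step 2: the resolvent.* The fundamental solution of the drift in (20) is
$$r(t)=\sum_{\mathbf m\in\mathbb Z_{\ge0}^3}P(\mathbf m)\,g_{|\mathbf m|}(t-\mathbf m\cdot\vartheta),\qquad g_m(t)=\frac{t^me^{-t}}{m!}\mathbf 1_{t\ge0}.$$
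Here $|\mathbf m|=m_1+m_2+m_3$, and $P(\mathbf m)$ is the multinomial probability of $\mathbf m$ in $|\mathbf m|$ trials with parameters $p_\nu$. Write $\|\cdot\|_\gamma$ and $(\cdot,\cdot)_\gamma$ for the norm and inner product of $L^2([0,\infty),e^{-2\gamma t}dt)$.

For large $J$, the terms with $|\mathbf m|=m$ have total $\|\cdot\|_\gamma$ norm at most $e^{-\gamma mJ^3}\le\rho^{-m/2}$. So the series converges uniformly in $J$. Any two fixed distinct terms become orthogonal as $J\to\infty$, since their shifts move infinitely far apart.

By Stirling's formula, $\int g_m^2\le\max g_m\le C(m+1)^{-1/2}$. Also, the largest multinomial probability in $m$ trials with three equal parameters is at most $C/(m+1)$. Hence
$$\limsup_{J\to\infty}\|r\|_\gamma^2\le C\sum_{m\ge0}(m+1)^{-3/2},$$
with $C$ absolute. We can therefore fix a large $J$ with $\|r\|_\gamma^2\le C_*$, where $C_*\ge1$ is an absolute constant. Put $n_0=\lceil40C_*\rceil$.

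*Step 3: a normalized quadratic functional.* The process
$$V(t)=X(t)+\sum_\nu p_\nu\int_{t-\vartheta_\nu}^tX(s)\,ds$$
satisfies $dV=d\mathcal M$.

It is strictly positive at all times. Indeed, for $0\le t-s\le\theta_1$, the law of $y(t)$ given $\mathcal F_s$ is Gaussian, with mean $e^{-Nk(t-s)}y(s)$ and covariance a multiple of the identity. By induction, almost surely $y(t)\neq0$ at all rational $t\ge0$. Continuity of $y$ then gives $V>0$.

The noise-free continuation of $X$ from time $t$ is
$$\hat X_t(s)=r(s)X(t)+\sum_\nu p_\nu\int_0^{\vartheta_\nu}r(s-v)X(t+v-\vartheta_\nu)\,dv,\qquad s\ge0 .$$
This is a nonnegative mixture of right translates of $r$, with total mass $V(t)$. Hence $F(t):=\|\hat X_t\|_\gamma^2\le C_*V(t)^2$.

For $s\ge t$, variation of constants gives $\hat X_t(s-t)=\hat X_0(s)+\int_0^tr(s-v)\,d\mathcal M(v)$. Itô's formula and the stochastic Fubini theorem then give
$$dF=(2\gamma F-X^2)\,dt+\|r\|_\gamma^2\,d\langle\mathcal M\rangle+2(\hat X_t,r)_\gamma\,d\mathcal M .$$
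Put $\Psi=F-X^2/2$ and $\beta=2(\hat X_t,r)_\gamma-X$. By (20),
$$d\Psi=2\gamma F\,dt+\big(\|r\|_\gamma^2-\tfrac12-\tfrac n4\big)d\langle\mathcal M\rangle+\beta\,d\mathcal M .$$
Moreover $|\Psi|\le C_*V^2$ and $|\beta|\le2C_*V$.

Let $\Lambda(t)=\int_0^tV^{-2}d\langle\mathcal M\rangle$. The finite-variation part of $d(\Psi/V^2)$ is
$$\frac{2\gamma F}{V^2}dt+\Big(\|r\|_\gamma^2-\frac12-\frac n4+\frac{3\Psi}{V^2}-\frac{2\beta}V\Big)d\Lambda\le2\gamma C_*\,dt-\Big(\frac n4-8C_*\Big)d\Lambda .$$
Since $|\Psi/V^2|\le C_*$ and $n\ge40C_*$, localization and monotone convergence yield
$$\mathbb E\Lambda(T)\le1+\gamma T. \tag{21}$$

*Step 4: failure of consensus.* We have
$$\log V(T)=\log V(0)+\int_0^TV^{-1}d\mathcal M-\tfrac12\Lambda(T).$$
By (21), the stochastic integral divided by $T$ tends to zero in $L^2$. By Markov's inequality, $\mathbb P(\Lambda(T)\le3\gamma T/2)\ge1/3-o(1)$. Therefore
$$\liminf_{T\to\infty}\mathbb P\big(e^{\gamma T}V(T)\ge1\big)\ge\tfrac13 .$$
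On the event $\{y(t)\to0\}$, however, $e^{\gamma T}V(T)\to0$. This event thus has probability at most $2/3$. $\Box$

**Remark 5.1.** On this network, almost sure consensus holds for all triples of noise delays if $\rho(k)<1$, and only if $\rho(k)\le1$. If two of the three delays are required to be equal, and all are at least $\theta_*$, then Theorem 4.4 moves the threshold strictly above $\rho=1$.

## 6 Numerical example

Zong et al. (2019) consider the path on four agents with $f_e(v)=2v$ and $\tau_1=3.5$. Their condition (1) requires $k<0.0669$, to the displayed precision. Condition (2) holds for all $k\le0.088$.

The bound (7) does better. The nonzero eigenvalues are $2-\sqrt2$, $2$ and $2+\sqrt2$. At an inner vertex, the squared eigenvector entries are $(2-\sqrt2)/8$, $1/4$ and $(2+\sqrt2)/8$. At an end vertex they appear in reverse order.

For $k=0.096$, the three values of $g$ are approximately $1.219$, $2.073$ and $4.650$. So $\bar\sigma^2\max_i\Phi_i\approx0.995$. Each $\Phi_i$ increases with $k$. Thus (E$_2$) holds for all $k\le0.096$ and arbitrary link-dependent noise delays, which enlarges the certified range by more than 40%.

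## 7 Conclusion

For digraphs with a spanning tree, the conditions $k<k_d$ and $\rho(k)<1$ describe exactly the gains that give mean square consensus for all intensities satisfying Assumption 2.2. With one or two noise delays bounded away from zero, almost sure consensus extends past this threshold, uniformly in those delays. With three noise delays, a uniform extension can be impossible.

The margin $\varepsilon$ produced by the proof may be very small, and we have not determined the exact almost sure threshold for one or two delays. Theorem 5.1 uses nonlinear intensities and a large state dimension, and we do not know whether it has an analogue for scalar agents with linear intensities. Additive noises, switching graphs and unequal delays in the measurement term are not treated here.

## Appendix. Proof of Lemma 4.1

Let $\theta'=\min_{e\in\mathcal C}\theta_e$, so each delay in $\mathcal C$ equals $\theta'$ or $\theta$. Let $\rho_{\mathcal C}\le\rho(k)$ be the Perron root of the block of $M(k)$ on $\mathcal C$, and let $v$ be its normalized left Perron vector. The entries of $v$ lie between two positive constants for $k\in\mathcal K$.

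*A random walk representation.* Consider the Markov chain that moves from $l$ to $e$, and records a response time $r\ge0$, with joint density
$$\frac{v_e\sigma_e^2G_{el}(r)^2}{\rho_{\mathcal C}v_l}.$$
Let $Z_m\in\mathbb Z\times\mathbb R$ have as first coordinate the number of the first $m$ moves that enter a link of delay $\theta$. Its second coordinate is the sum of the first $m$ response times. Put
$$T_m=m\theta'+(\theta-\theta',1)\cdot Z_m .$$
For the chain started at $l$, induction on $m$ gives
$$U_l^{(m)}(t)\le C\rho_{\mathcal C}^m\,\mathbb Ee^{-\alpha|t-T_m|},\qquad C=\frac{\max_ev_e}{\min_ev_e}. \tag{22}$$
The law of $Z_m$ depends on which links have delay $\theta$, but not on the values $\theta$ and $\theta'$. There are only finitely many such assignments.

*Exponential moments.* For small $\zeta\in\mathbb R^2$, weight each move by the exponential of $\zeta$ times its increment of $Z$. The resulting transition matrix is irreducible. By (5) and Lemma 2.1, it is analytic in $\zeta$, with derivatives jointly continuous in $(k,\zeta)$. Its Perron root is simple and equals one at $\zeta=0$. Its normalized Perron vector is uniformly positive.

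Taylor expansion of the logarithm of this root gives
$$\mathbb Ee^{\zeta\cdot(Z_m-m\mu)}\le Ce^{Cm|\zeta|^2}\qquad(|\zeta|\le c), \tag{23}$$
where $\mu=(\mu_1,\mu_2)$ is the stationary mean increment. By irreducibility and compactness, $c\le\mu_1\le1$ and $\mu_2\ge c$.

Put $\chi_m(x)=1+\|x-m\mu\|^2/(m+1)$. Taking $|\zeta|$ of order $(m+1)^{-1/2}$ in (23) shows that $\mathbb E\chi_m(Z_m)^4\le C$.

Next let $\lambda=\beta/(1+\theta)$ with $\beta>0$. Take $\zeta=-2\lambda(\theta-\theta',1)$, so that $|\zeta|\le2\beta$. We have
$$\theta'+(\theta-\theta')\mu_1+\mu_2\ge\mu_1\theta+\mu_2\ge c(1+\theta).$$
So (23) provides $c_1>0$ and $\beta_0\in(0,\alpha/2]$, independent of the delays, such that $\mathbb Ee^{-2\lambda T_m}\le Ce^{-8c_1\beta m}$ for $\beta\le\beta_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\chi_m(Z_m)^2e^{-\lambda T_m}\big]\le Ce^{-4c_1\beta m}. \tag{24}$$

*The square root integral.* For $x\in\mathbb Z^2$, let $\Omega_x=\{Z_m\in x+[0,1)^2\}$ and $p_x=\mathbb E[e^{-\lambda T_m};\Omega_x]$. On $\Omega_x$, the first coordinate of $Z_m$ is fixed. Hence $T_m\in[t_x,t_x+1)$ for a deterministic number $t_x$. Since $\lambda\le\alpha/2$,
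$$e^{-\lambda t}\,\mathbb Ee^{-\alpha|t-T_m|}\le C\sum_xp_xe^{-\alpha|t-t_x|/2}.$$
Take square roots, use their subadditivity, and integrate. With (22) this gives
$$\int_{\mathbb R}\big(e^{-\lambda t}U_l^{(m)}(t)\big)^{1/2}dt\le C\rho_{\mathcal C}^{m/2}\sum_xp_x^{1/2}.$$
On $\Omega_x$ we have $\chi_m(x)\le C\chi_m(Z_m)$. Also $\sum_{x\in\mathbb Z^2}\chi_m(x)^{-2}\le C(m+1)$. By (24),
$$\sum_xp_x^{1/2}\le\Big(\sum_x\chi_m(x)^{-2}\Big)^{1/2}\Big(\sum_x\chi_m(x)^2p_x\Big)^{1/2}\le C(m+1)^{1/2}e^{-2c_1\beta m}.$$

Finally, take $\beta=\beta_0/p$ and $c_0=2c_1\beta_0$. The hypothesis $\rho(k)\le1+c_0/p$ gives $\rho_{\mathcal C}^{m/2}\le e^{c_1\beta m}$. Summing over $m$,
$$\int_{\mathbb R}\big(e^{-\lambda t}U_l(t)\big)^{1/2}dt\le C\sum_{m\ge0}(m+1)^{1/2}e^{-c_1\beta m}\le Cp^{3/2}.$$
For $t\le p(1+\theta)$ we have $e^{-\lambda t}\ge e^{-\beta_0}$, and the lemma follows. $\Box$

## References

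Appleby, J. A. D., Mao, X., and Riedle, M. (2009). Geometric Brownian motion with delay: mean square characterisation. *Proc. Amer. Math. Soc.*, 137, 339–348.

Appleby, J. A. D., and Tai, W. (2026). Mean-square stability of multidimensional stochastic differential equations with delayed diffusion. arXiv:2611.41575.

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.*, 123, 529–534.

Carmona, P., and Hu, Y. (2006). Strong disorder implies strong localization for directed polymers in a random environment. *ALEA*, 2, 217–229.

Comets, F., and Vargas, V. (2006). Majorizing multiplicative cascades for directed polymers in random media. *ALEA*, 2, 267–277.

Dahmen, S. R., and Hinrichsen, H. (2007). Stochastic differential equations with time-delayed feedback and multiplicative noise. arXiv:cond-mat/0703301.

Elia, N. (2005). Remote stabilization over fading channels. *Systems Control Lett.*, 54, 237–249.

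Hale, J. K., and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Imbrie, J. Z., and Spencer, T. (1988). Diffusion of directed polymers in a random environment. *J. Stat. Phys.*, 52, 609–626.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Küchler, U., and Mensch, B. (1992). Langevins stochastic differential equation extended by a time-delayed term. *Stochastics Stochastics Rep.*, 40, 23–42.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.*, 294, 471–503.

Li, T., Wu, F., and Zhang, J.-F. (2014). Multi-agent consensus with relative-state-dependent measurement noises. *IEEE Trans. Automat. Control*, 59, 2463–2468.

Ni, Y.-H., and Li, X. (2013). Consensus seeking in multi-agent systems with multiplicative measurement noises. *Systems Control Lett.*, 62, 430–437.

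Olfati-Saber, R., and Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control*, 49, 1520–1533.

Pushpak, S., Diwadkar, A., and Vaidya, U. (2016). Mean square stability analysis of stochastic continuous-time linear networked systems. arXiv:1602.02857.

Wang, J., and Elia, N. (2013). Mitigation of complex behavior over networked systems: analysis of spatially invariant structures. *Automatica*, 49, 1626–1638.

Yanchuk, S., and Giacomelli, G. (2014). Pattern formation in systems with multiple delayed feedbacks. *Phys. Rev. Lett.*, 112, 174103.

Zong, X., Li, T., Yin, G., Wang, L. Y., and Zhang, J.-F. (2018). Stochastic consentability of linear systems with time delays and multiplicative noises. *IEEE Trans. Automat. Control*, 63, 1059–1074.

Zong, X., Li, T., Yin, G., and Zhang, J.-F. (2021). Delay tolerance for stable stochastic systems and extensions. *IEEE Trans. Automat. Control*, 66, 2604–2619.

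Zong, X., Li, T., and Zhang, J.-F. (2019). Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises. *Automatica*, 99, 412–419. arXiv:1602.00069.
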